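\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\done}{\hfill$\square$\medskip}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Polling systems switching between stable regimes and
reversibility of the random environment}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a cyclic polling system with $m$ stations, fixed Poisson arrival rates, no
feedback and zero switchover times, let a stationary Markov chain select the
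service regime of each cycle. If every regime has load less than one, must
the busy period be finite? For gated service this is guaranteed for all $m$
if and only if the chain is reversible. More precisely, let $\beta$ be the
sector angle of the chain. If $(m+1)\beta\le\pi$, the busy period is finite
and switching cannot increase its mean. If $m\beta>\pi$, suitable stable
regimes make it infinite with positive probability. Exhaustive service at
$m\ge3$ stations can be destabilized in this way by every nonconstant chain.
For iid environments we give a necessary and sufficient condition within a
family of disciplines joining gated and exhaustive service.
\end{abstract}

\section{Polling systems with stable regimes}\label{SModel}

One server attends $m\ge2$ stations with unlimited waiting room. It visits
them repeatedly in the order $1,\ldots,m$ and passes from one to the next in
zero time. Each such round is a cycle, and the cycles are numbered
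$0,1,2,\ldots$ Customers arrive at the stations in independent Poisson flows
of rates $\lambda_j>0$ and leave after one service. We choose the unit of
time so that $\lambda_1+\cdots+\lambda_m=1$.

The \emph{environment} is a stationary Markov chain $\eta_0,\eta_1,\ldots$
with transition kernel $P$ on a standard Borel space $\mathcal S$,
independent of the arrivals. It is \emph{frozen} if $\eta_1=\eta_0$ a.s. To
each $\eta\in\mathcal S$ we assign, measurably, a \emph{regime}, that is, an
$m$-tuple of service time distributions with means
$b_j(\eta)\in(0,\infty)$. Given the environment, the service times are
independent, and those of cycle $n$ follow the regime of $\eta_n$. Put
\[
\rho_j(\eta):=\lambda_jb_j(\eta),\qquad
\rho(\eta):=\rho_1(\eta)+\cdots+\rho_m(\eta).
\]
A regime is \emph{stable} if $\rho(\eta)<1$. All regimes assigned below are
stable.

The \emph{discipline} is a vector $\theta\in[0,1]^m$. At station $j$ the
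server serves everybody whom it finds there. A customer who arrives at this
station during the visit is, independently of everything else, left for the
next visit with probability $\theta_j$, and is otherwise served during the
current one. Two cases are classical.

\begin{example}\label{ExG}
If $\theta_j=1$, station $j$ receives gated service.
\end{example}

\begin{example}\label{ExE}
If $\theta_j=0$, station $j$ receives exhaustive service.
\end{example}

Cycle $0$ begins with one customer, who is at station $j$ with probability
$\lambda_j$, independently of the environment. The \emph{busy period} $\Phi$
is the time until the system is empty. In a frozen environment $\Phi$ is,
given $\eta_0$, the busy period of a stable $M/G/1$ queue. Its law does not
depend on $\theta$, it is finite a.s., and
\begin{equation}\label{frozen}
\E\Phi=\E\frac{\rho}{1-\rho}.
\end{equation}
Here and below $\E f$ means $\E f(\eta_0)$ for a function $f$ on
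$\mathcal S$. We ask what remains of these facts when the regime changes from
cycle to cycle.

\begin{definition}
A discipline is robust for a given environment if $\Phi<\infty$ a.s.\ for
every assignment of stable regimes to the states of this environment.
\end{definition}

The answer separates the two examples. For $m\ge3$, exhaustive service at all
stations is robust only for frozen environments. Gated service at all
stations is robust for every reversible environment, and (\ref{frozen}) then
becomes an upper bound. An irreversible environment has a sector angle
$\beta>0$, defined in Section \ref{SBP}. Gated service is robust for it when
$m<\lfloor\pi/\beta\rfloor$ and is not robust when
$m>\lfloor\pi/\beta\rfloor$.

The reduction of polling systems to multitype branching processes is due to
Resing \cite{Res}. MacPhee, Menshikov, Petritis and Popov \cite{M1,M2}
studied systems whose parameters are drawn afresh at every visit. In
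\cite{M2} they express recurrence through a Lyapunov exponent, and show that
the presence of a transient regime makes some moments of $\Phi$ infinite. Our
question does not arise in that model. Without feedback, its set of regimes
is a direct product over the stations, so the slowest regime dominates the
others. Vatutin \cite{V1} (see \cite{V2} for positive switchover times)
selects the parameters of a whole cycle at once, in an iid manner, so that a
regime may be slow at one station and fast at another. Under additional
hypotheses he proves that $\PP(\Phi>y)\sim Cy^{-\kappa}$ in the subcritical
case, with $\kappa$ defined through products of random matrices. These
criteria do not tell whether stable regimes produce a subcritical process,
and to our knowledge this has not been investigated.

Switching between stable mechanisms is known to cause instability in other
settings, such as Parrondo's games \cite{HA} and randomly switched linear
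systems \cite{BLMZ}. Our monotonicity result in Theorem \ref{TStab} is in the
spirit of Ross's conjecture \cite{Ross} on queues whose arrival rate is
modulated in real time (for recent counterexamples to that conjecture see
\cite{Shm}). We also borrow several tools. The recursion for the means
resembles the Gauss--Seidel iteration, and our use of its quadratic form is
modelled on the Ostrowski--Reich theorem \cite{Varga}. The angle $\beta$
comes from the sector condition for nonreversible Markov processes
\cite{Var}. The gated case of Lemma \ref{LAngle} is a form of the discrete
Wirtinger inequality of \cite{FTT}.

Section \ref{SBP} introduces the branching process and the angle $\beta$.
The three main theorems are stated in Section \ref{SMain}, and Section
\ref{SAux} contains two lemmas on matrices. The theorems are proved in
Sections \ref{SMean}--\ref{SIid}. In Section \ref{SPoll} we apply them to
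Examples \ref{ExG} and \ref{ExE}.

\section{The associated branching process and the angle of the
environment}\label{SBP}

Vectors are columns, $\ip uv=\sum_ju_jv_j$, and $\|\cdot\|$ is the sum of the
absolute values of the entries. Inequalities between vectors or matrices are
entrywise, whereas $H\succeq0$ means that $H$ is Hermitian and nonnegative
definite. We write $\one=(1,\ldots,1)^\top$ and $J=\one\one^\top$.
Conditioning on the whole environment is denoted by $\PP_\eta$ and $\E_\eta$.

Let $Z(n)$ be the vector of queue lengths at the start of cycle $n$, and let
$V_j(n)$ be the duration of the visit to station $j$ in this cycle. Both are
set to zero after the busy period. Regard the customers who arrive during a
service as the children of the customer served. Then, given the environment,
$Z(n)$ is an $m$-type branching process, as in \cite{Res,V1}. Put
\[
x_j(n):=\lambda_j^{-1}\E_\eta Z_j(n),\qquad T_j(n):=\E_\eta V_j(n).
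\]
These quantities are finite because $(1-\theta_j)\rho_j<1$. We have
$x(0)=\one$ and $\E_\eta\Phi=\sum_n\|T(n)\|$.

By Wald's identity the mean number of customers served at station $j$ in
cycle $n$ is $T_j(n)/b_j(\eta_n)$. The mean number of arrivals at station $j$
during the visit to station $k$ is $\lambda_jT_k(n)$. Counting the customers
who are served and those who are left, we get
\begin{align*}
T_j(n)/\rho_j(\eta_n)&=x_j(n)+\sum_{k<j}T_k(n)+(1-\theta_j)T_j(n),\\
x_j(n+1)&=\theta_jT_j(n)+\sum_{k>j}T_k(n).
\end{align*}
Let $U$ be the upper triangular matrix with $\theta_1,\ldots,\theta_m$ on the
diagonal and ones above it. Set
$D(\eta):=\diag(\rho_1(\eta),\ldots,\rho_m(\eta))$ and $Q:=D^{-1}-J$. The two
relations become
\begin{equation}\label{rec}
(Q(\eta_n)+U)T(n)=x(n),\qquad x(n+1)=UT(n).
\end{equation}
Thus the regime enters only through the symmetric matrix $Q$, and the
discipline only through $U$. The Cauchy--Schwarz inequality
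$\ip\one t^2\le\rho\sum_jt_j^2/\rho_j$ gives, for $t\in\mathbb R^m$,
\begin{equation}\label{Qpos}
\ip t{Qt}\ge\frac{1-\rho}{\rho}\ip\one t^2,\qquad
\ip t{Qt}\ge(1-\rho)\ip tt.
\end{equation}
The matrix $G:=J-U$ is nonnegative and lower triangular, and
\begin{equation}\label{R}
R:=(Q+U)^{-1}=\sum_{k=0}^\infty(DG)^kD.
\end{equation}
This formula needs only $0<\rho_j<1$ for all $j$. It shows that $R\ge0$ and
that the last row of $R$ is strictly positive.

With $M:=UR$ we have $x(n+1)=M(\eta_n)x(n)$. Up to transposition and a fixed
diagonal similarity, the $M(\eta_n)$ are the mean matrices of the branching
process. For an iid environment the characteristics used in \cite{V1} are
therefore
\[
s(u)=\lim_{n\to\infty}\bigl(\E\|M(\eta_{n-1})\cdots M(\eta_0)\|^u\bigr)^{1/n},
\qquad\kappa=\inf\{u>0:s(u)>1\}.
\]

We turn to the environment. For a bounded measurable
$f:\mathcal S\to\mathbb C$ let
\[
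\mathcal E(f):=\E\bigl[\bar f\,(f-Pf)\bigr].
\]
If $f=g+\ii h$ with $g,h$ real, stationarity gives
\begin{align*}
\re\mathcal E(f)&=\tfrac12\E|f(\eta_1)-f(\eta_0)|^2,\\
\im\mathcal E(f)&=\E[h(\eta_0)g(\eta_1)-g(\eta_0)h(\eta_1)].
\end{align*}

\begin{definition}
The angle of the environment is
\[
\beta:=\sup\{|\arg\mathcal E(f)|:\mathcal E(f)\ne0\}\in[0,\pi/2],
\]
with $\beta:=0$ for a frozen environment.
\end{definition}

The formula for $\im\mathcal E(f)$ shows that $\beta=0$ if and only if the
chain is reversible. In particular, $\beta=0$ for every iid environment.

\section{Stability and instability theorems}\label{SMain}

Let $U_k$ be the upper left $k\times k$ corner of $U$, and let
\[
H_k:=e^{\ii\beta}U_k+e^{-\ii\beta}U_k^\top,\qquad 1\le k\le m.
\]

\textbf{Condition A$_k$.} $H_k\succeq0$.

\medskip
This condition is easy to check. If $\beta=0$, then $H_k$ is the sum of the
all-ones matrix and $\diag(2\theta_j-1)$, so A$_k$ holds when all
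$\theta_j\ge1/2$. If $\beta>0$, then by Lemma \ref{LAngle} it is equivalent to
\begin{equation}\label{angles}
\beta+\psi_1+\cdots+\psi_k\le\pi,\qquad
\psi_j:=\arg\bigl((2\theta_j-1)\cos\beta+\ii\sin\beta\bigr)\in(0,\pi).
\end{equation}
A gated station has $\psi_j=\beta$, and an exhaustive one has
$\psi_j=\pi-\beta$.

\begin{theorem}\label{TStab}
Let Condition A$_m$ hold and let all regimes be stable.

1) The busy period is finite a.s., and
\begin{equation}\label{bound}
\E\Phi\le\E\frac{\rho}{1-\rho}.
\end{equation}

2) Assume also that $\sup_\eta\rho(\eta)<1$. For $0<a\le1$ let $\Phi_a$ be
the busy period in the environment with kernel $(1-a)I+aP$ and the same
stationary law. Then $\E\Phi_a$ is nonincreasing in $a$ and tends to the
right-hand side of (\ref{bound}) as $a\downarrow0$.
\end{theorem}

The next theorem shows that, as a condition for robustness, A$_m$ is sharp to
within one station, apart from one exceptional discipline.

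\begin{theorem}\label{TInst}
Let $m\ge3$, let the environment not be frozen, and let $\theta\ne(0,1,0)$.
Suppose that Condition A$_{m-1}$ fails or that $\theta_m=0$. Then there are
regimes with exponential service times, all having the same load $\rho<1$,
for which $\E_\eta\|Z(n)\|$ grows exponentially with positive probability and
\[
\PP(\Phi=\infty)>0.
\]
\end{theorem}

For iid environments, which are those of \cite{V1}, we have an exact
criterion.

\begin{theorem}\label{TIid}
For $m\ge2$ and $\theta\in[0,1]^m$ the following are equivalent:

1) $\theta$ is robust for the environment formed by tosses of a fair coin;

2) for every strictly positive probability vector $p$ and every
$z\in\mathbb R^m$ with $\ip z{Up}=0$,
\begin{equation}\label{crit}
\ip z{Uz}+\sum_{j=1}^mp_j\,(U^\top z)_j^2\ge0;
\end{equation}

3) for every iid environment and all regimes with $\sup_\eta\rho(\eta)<1$,
\[
s(1)\le\E\rho,\qquad\kappa>1,\qquad\E\Phi<\infty.
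\]
\end{theorem}

Thus a discipline either admits an infinite busy period with only two stable
regimes, or excludes the whole range $\kappa\le1$ for all iid mixtures of
uniformly stable regimes.

\section{Auxiliary results}\label{SAux}

\begin{lemma}\label{LAngle}
For $0<\beta\le\pi/2$, Condition A$_k$ is equivalent to (\ref{angles}).
\end{lemma}

\textbf{Proof.} The matrix $H_l$ has $d_j=2\theta_j\cos\beta$ on the
diagonal, $e^{\ii\beta}$ above it and $e^{-\ii\beta}$ below it. Subtract a
number $t$ from all its entries. The resulting determinant is affine in $t$,
and the matrix is triangular for $t=e^{\pm\ii\beta}$. Interpolating at $t=0$
we find
\begin{align*}
\det H_l&=\frac{1}{\sin\beta}
\im\Bigl(e^{\ii\beta}\prod_{j\le l}(d_j-e^{-\ii\beta})\Bigr)\\
&=\frac{\sin(\beta+\psi_1+\cdots+\psi_l)}{\sin\beta}
\prod_{j\le l}|d_j-e^{-\ii\beta}|.
\end{align*}
If (\ref{angles}) holds, then $\det H_l>0$ for $l<k$ and $\det H_k\ge0$,
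whence $H_k\succeq0$. If it fails, the first of the sums
$\beta+\psi_1+\cdots+\psi_l$ that exceeds $\pi$ is less than $2\pi$, and the
corresponding minor is negative.\done

Let $P^*f(\eta):=\E[f(\eta_0)\mid\eta_1=\eta]$. The operators $P$ and $P^*$
act on vector-valued functions coordinatewise.

\begin{lemma}\label{LPos}
Under Condition A$_m$, all $\theta_j$ are positive, and every square
integrable $t:\mathcal S\to\mathbb R^m$ satisfies
\[
\E\ip t{U(t-P^*t)}\ge0.
\]
\end{lemma}

\textbf{Proof.} The off-diagonal entries of $H_m\succeq0$ are nonzero, so its
diagonal entries $2\theta_j\cos\beta$ are positive. Hence $\theta_j>0$ and
$\beta<\pi/2$.

By continuity we may take $t$ bounded. Let
$\Gamma_{jk}:=\E[t_j(t_k-Pt_k)]$. The expression to be estimated is
$\tr(U\Gamma)$. For $\zeta\in\mathbb C^m$ the number
$\zeta^*\Gamma\zeta=\mathcal E(\sum_j\zeta_jt_j)$ lies in the sector
$|\arg|\le\beta$. If $\beta=0$, this means that $\Gamma\succeq0$, and
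$2\tr(U\Gamma)=\tr(H_m\Gamma)\ge0$. If $\beta>0$, it means that
\[
\Gamma_\pm:=\frac{\Gamma+\Gamma^\top}{4\cos\beta}
\pm\frac{\Gamma-\Gamma^\top}{4\ii\sin\beta}\succeq0.
\]
Since $\Gamma=e^{\ii\beta}\Gamma_++e^{-\ii\beta}\Gamma_-$, taking real parts
gives
\[
2\tr(U\Gamma)=\tr(H_m\Gamma_+)+\tr(\overline{H}_m\Gamma_-)\ge0,
\]
because the complex conjugate $\overline H_m$ is also nonnegative
definite.\done

\section{The mean busy period}\label{SMean}

\textbf{Proof of Theorem \ref{TStab}.} 1) All $\theta_j$ are positive, so
(\ref{R}) gives the uniform bound $R\le\sum_kG^k<\infty$. Fix a bounded
measurable $h\ge0$ on $\mathcal S$ and consider the bounded nonnegative
functions
\[
t^{(n)}(\eta):=\E[h(\eta_0)T(n)\mid\eta_n=\eta].
\]
The vector $h(\eta_0)T(n)$ is determined by $\eta_0,\ldots,\eta_n$, and is
therefore conditionally independent of $\eta_{n+1}$ given $\eta_n$. By
(\ref{rec}),
\begin{equation}\label{trec}
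(Q+U)t^{(0)}=h\one,\qquad(Q+U)t^{(n+1)}=UP^*t^{(n)}.
\end{equation}
Let $t:=t^{(0)}+\cdots+t^{(N)}$ and $C:=\ip\one t$. Summing (\ref{trec}) we
obtain
\[
Qt+U(t-P^*t)=h\one-UP^*t^{(N)}\le h\one.
\]
Take the inner product with $t\ge0$, take expectations and apply Lemma
\ref{LPos}. Together with (\ref{Qpos}) this gives
\begin{equation}\label{energy}
\E\Bigl[\frac{1-\rho}{\rho}C^2\Bigr]\le\E\ip t{Qt}\le\E[hC].
\end{equation}
By the Cauchy--Schwarz inequality and (\ref{energy}),
\[
(\E[hC])^2\le\E[hC]\;\E\frac{h^2\rho}{1-\rho}.
\]
Since $\E[hC]<\infty$, we may cancel this factor and let $N\to\infty$:
\begin{equation}\label{hbound}
\sum_{n=0}^\infty\E\bigl[h(\eta_0)h(\eta_n)\|T(n)\|\bigr]
\le\E\frac{h^2\rho}{1-\rho}.
\end{equation}
The choice $h=1$ is (\ref{bound}). The choice $h=1-\rho$ makes the right-hand
side finite, so that
\begin{equation}\label{summ}
\sum_{n=0}^\infty(1-\rho(\eta_n))\|T(n)\|<\infty\quad\text{a.s.}
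\end{equation}
By stationarity, the probability that $1-\rho(\eta_n)\ge\delta$ infinitely
often is at least $\PP(1-\rho(\eta_0)\ge\delta)$, which tends to $1$ as
$\delta\downarrow0$. Hence (\ref{summ}) implies $\liminf_n\|T(n)\|=0$ a.s. As
\[
\PP_\eta(Z(n+1)\ne0)\le\sum_j\lambda_jx_j(n+1)\le\|T(n)\|,
\]
the busy period consists a.s.\ of finitely many cycles, each of finite length.

2) Replacing $P$ by $(1-a)I+aP$ multiplies $\mathcal E$ by $a$ and leaves
$\beta$ unchanged. Apply the above to this environment with $h=1$, and now
let $t:=\sum_{n\ge0}t^{(n)}$. We work in the real Hilbert space $L^2$ of
$\mathbb R^m$-valued functions with inner product $(f,g):=\E\ip fg$. By
(\ref{Qpos}), multiplication by $Q^{-1/2}$ is a bounded operator. By
(\ref{energy}), (\ref{hbound}) and Fatou's lemma, $Q^{1/2}t\in L^2$.
Summation of (\ref{trec}) yields $Qt+aU(I-P^*)t=\one$.

Put $f:=Q^{-1/2}\one$ and $B:=Q^{-1/2}U(I-P^*)Q^{-1/2}$. The operator $B$ is
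bounded, and $(g,Bg)\ge0$ for all $g$ by Lemma \ref{LPos}. Therefore
$S_a:=(I+aB)^{-1}$ exists, and
\[
\E\Phi_a=(\one,t)=(f,S_af).
\]
As $a\downarrow0$ this tends to $(f,f)=\E[\rho/(1-\rho)]$, because
$Q^{-1}\one=D\one/(1-\rho)$. Further, $\|(I-aB)g\|_{L^2}\le\|(I+aB)g\|_{L^2}$,
so the Cayley transform $2S_a-I=(I-aB)(I+aB)^{-1}$ is a contraction.
Consequently,
\[
4a\frac{d}{da}\E\Phi_a=-4\bigl(f,(S_a-S_a^2)f\bigr)
=\bigl(f,(2S_a-I)^2f\bigr)-(f,f)\le0.
\]
This completes the proof.\done

\section{Supercritical processes built from stable regimes}\label{SSuper}

We perturb a vector $p$ of loads with sum $1$. In the unperturbed system the
mean workload $\ip p{x(n)}$ is conserved. We correct it by a term that
depends on the state of the environment, and find the drift of its logarithm
to second order.

\begin{lemma}\label{LPert}
Let $p$ be a strictly positive probability vector. Let
$z:\mathcal S\to\mathbb R^m$ be bounded and measurable, with
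$\ip{z(\eta)}{Up}=0$ for all $\eta$. Put
\[
w:=U^\top(z-Pz),\qquad q:=\ip zw+\sum_{j=1}^mp_jw_j^2.
\]
If $\E q<0$, then the conclusion of Theorem \ref{TInst} holds.
\end{lemma}

\textbf{Proof.} Note that $\ip pw=\ip{Up}{z-Pz}=0$. Set
\[
D_0:=\diag(p),\qquad\sigma:=\ip\one z,\qquad\xi:=z-\sigma p+D_0w,
\]
so that $\ip\one\xi=0$. For small $\eps>0$ take exponential service times
with
\[
\rho_j(\eta):=(1-\eps^3)\bigl(p_j+\eps\xi_j(\eta)\bigr).
\]
Every regime then has load $1-\eps^3$. The $O$-terms below are uniform in $n$
and in the environment.

\emph{Step 1: the direction of $x(n)$.} Let $Q_0,R_0,M_0$ correspond to the
loads $p$, and put $\bar x:=Up$ and $c:=\ip p{\bar x}>0$. From $Q_0p=0$ we get
\[
R_0\bar x=p,\qquad M_0\bar x=\bar x,\qquad p^\top M_0=p^\top.
\]
Let $\mathcal I:=\{1,\ldots,m\}$ if $\theta_m>0$, and
$\mathcal I:=\{1,\ldots,m-1\}$ otherwise. Since
$(M_0)_{jk}\ge U_{jm}(R_0)_{mk}$, the rows of $M_0$ indexed by $\mathcal I$
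are strictly positive. The remaining row, if there is one, is zero. By
Perron's theorem for the $\mathcal I\times\mathcal I$ block, $1$ is a simple
eigenvalue of $M_0$ and all other eigenvalues have modulus less than $1$.
Hence $M_0$ is a strict contraction of the hyperplane $p^\perp$ in a suitable
norm.

Write $x(n)=c_n(\bar x+y_n)$ with $c_n>0$ and $y_n\in p^\perp$. The vectors
$y_n$ lie in a fixed compact set, because $x(n)\ge0$. Since
$M(\eta)=M_0+O(\eps)$, we have $c_{n+1}=c_n(1+O(\eps))$ and
$y_{n+1}=M_0y_n+O(\eps)$. So there is a nonrandom $n_0=n_0(\eps)$ such that
for $n\ge n_0$
\begin{equation}\label{dir}
x(n)=c_n(\bar x+O(\eps)),\qquad T(n)=c_n(p+O(\eps)).
\end{equation}

\emph{Step 2: growth of the means.} Let $v:=p+\eps z$ and
$W_n:=\ip{v(\eta_n)}{x(n)}$. Then $W_n=c_n(c+O(\eps))$. By (\ref{rec}),
\begin{equation}\label{incr}
W_{n+1}-W_n=\eps\ip{z(\eta_{n+1})-Pz(\eta_n)}{x(n+1)}
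-\ip{(Qv+\eps w)(\eta_n)}{T(n)}.
\end{equation}
Denote the first term on the right by $W_n\Delta_{n+1}$. Both $W_n$ and
$x(n+1)$ are determined by $\eta_0,\ldots,\eta_n$, so the $\Delta_n$ are
martingale differences. The values of $z$ and $Pz$ are orthogonal to
$\bar x$, so (\ref{dir}) gives $\Delta_{n+1}=O(\eps^2)$ for $n\ge n_0$.

For the second term put $\hat p:=p+\eps\xi$ and
$\hat Q:=\diag(\hat p)^{-1}-J$. Then $Q=\hat Q+O(\eps^3)$, $\hat Q\hat p=0$,
and
\[
v=(1+\eps\sigma)\hat p+d,\qquad d=-\eps D_0w-\eps^2\sigma\xi.
\]
The equality $\ip pw=0$ gives $Q_0D_0w=w$. Therefore
\[
\hat Qv=\hat Qd=-\eps w+O(\eps^2),\qquad
\ip v{\hat Qv}=\ip d{\hat Qd}=\eps^2\sum_jp_jw_j^2+O(\eps^3).
\]
Since also $\ip wv=\eps\ip wz$, it follows that
\[
Qv+\eps w=O(\eps^2),\qquad\ip{Qv+\eps w}v=\eps^2q+O(\eps^3).
\]
By (\ref{dir}), $T(n)=c_n(v(\eta_n)+O(\eps))$. Substitution into (\ref{incr})
now shows that $W_{n+1}/W_n=1+O(\eps^2)$ and that
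\[
\log\frac{W_{n+1}}{W_n}=\Delta_{n+1}-\frac{\eps^2}{c}\,q(\eta_n)+O(\eps^3),
\qquad n\ge n_0.
\]
The averages of the bounded martingale differences $\Delta_n$ tend to zero
a.s. By Birkhoff's theorem the averages of $q(\eta_n)$ converge a.s.\ to a
random variable with mean $\E q$. This variable is at most $\E q<0$ with
positive probability. Fixing $\eps$ small enough, we conclude that
$\liminf_nn^{-1}\log W_n>0$ with positive probability. The same is true of
$\mu_n:=\E_\eta\|Z(n)\|$, which is comparable with $W_n$.

\emph{Step 3: survival.} Fix an environment for which
$\sum_n\mu_n^{-1}<\infty$. The letter $K$ will denote constants independent
of $k$ and $n$. From generation $1$ on, only types in $\mathcal I$ occur. On
$\mathcal I\times\mathcal I$ the entries of the mean matrices lie between two
positive constants. The offspring vectors have uniformly bounded second
moments, since the service times are exponential and each $\rho_j$ stays in a
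compact subset of $(0,1)$.

For $1\le k\le n$ and $j\in\mathcal I$, let $g_{k,n}(j)$ be the mean number
of descendants in generation $n$ of one type $j$ particle of generation $k$.
The bounds on the mean matrices give $g_{k,n}(j)\le Kg_{k,n}(l)$ for
$j,l\in\mathcal I$, and hence $g_{k,n}(j)\le K\mu_n/\mu_k$. The sequence
$Y_k:=\sum_{j\in\mathcal I}Z_j(k)g_{k,n}(j)$ is a $\PP_\eta$-martingale with
$Y_n=\|Z(n)\|$. Particles reproduce independently, so
\[
\E_\eta Y_1^2\le K\mu_n^2,\qquad
\E_\eta(Y_{k+1}-Y_k)^2\le K\mu_k\frac{\mu_n^2}{\mu_{k+1}^2}
\le K\frac{\mu_n^2}{\mu_k}.
\]
Thus, for all $n$,
\[
\PP_\eta(Z(n)\ne0)\ge\frac{\mu_n^2}{\E_\eta Y_n^2}
\ge\frac1{K(1+\sum_k\mu_k^{-1})}>0.
\]
If the process survives, infinitely many customers arrive during the busy
period, and so $\Phi=\infty$ a.s.\ on this event.\done

\textbf{Proof of Theorem \ref{TInst}.} It is enough to find $p$ and $z$
satisfying the hypotheses of Lemma \ref{LPert}.

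Suppose first that $\theta_m>0$, so that A$_{m-1}$ fails. Choose
$\zeta\in\mathbb C^{m-1}$ with $\re(e^{\ii\beta}\zeta^*U_{m-1}\zeta)<0$. The
environment is not frozen and $\mathcal E(\bar f)=\overline{\mathcal E(f)}$.
Hence there are bounded $f$ with $\mathcal E(f)\ne0$ and $\arg\mathcal E(f)$
as close to $-\beta$ as we wish. For a suitable such $f$,
\[
\re\bigl(\mathcal E(f)\,\zeta^*U_{m-1}^\top\zeta\bigr)<0.
\]
The left-hand side is the sum of the values of the real quadratic form
$g\mapsto\E\ip g{U_{m-1}^\top(g-Pg)}$ at $g=\re(f\zeta)$ and at
$g=\im(f\zeta)$. One of these two functions, call it $z^\circ$, therefore
satisfies
\[
\E\ip{z^\circ}{w^\circ}<0,\qquad
w^\circ:=U_{m-1}^\top(z^\circ-Pz^\circ).
\]
Take $p:=(\delta,\ldots,\delta,1-(m-1)\delta)^\top$. Extend $z^\circ$ to $z$
by the last coordinate for which $\ip z{Up}=0$. As $(Up)_m=\theta_mp_m$, this
coordinate stays bounded when $\delta\downarrow0$. The matrix $U^\top$ is
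lower triangular, so the first $m-1$ coordinates of $w$ form $w^\circ$, and
$\ip pw=0$ gives $w_m=O(\delta)$. Hence
$\E q=\E\ip{z^\circ}{w^\circ}+O(\delta)<0$ for small $\delta$.

Now let $\theta_m=0$, so that the last row of $U$ vanishes. Rows $1$ and
$m-1$ of $U$ are different. For $m\ge4$ they differ in the second entry, and
for $m=3$ they are $(\theta_1,1,1)$ and $(0,\theta_2,1)$, while
$\theta\ne(0,1,0)$. Choose a strictly positive probability vector $p$ such
that $\bar x=Up$ has $\bar x_1\ne\bar x_{m-1}$. Define $\zeta\in\mathbb R^m$
by
\[
\zeta_1=\bar x_{m-1},\qquad\zeta_{m-1}=-\bar x_1,\qquad\zeta_m=\tau,
\]
the other coordinates being zero. Then $\ip\zeta{\bar x}=0$ for every $\tau$.
The vector $u:=U^\top\zeta$ does not depend on $\tau$, and
$u_m=\bar x_{m-1}-\bar x_1\ne0$. Take $z=f\zeta$ with $f$ real, bounded and
$\mathcal E(f)>0$. Then
\[
\E q=\ip\zeta u\,\mathcal E(f)+\E(f-Pf)^2\sum_jp_ju_j^2
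\]
is a nonconstant affine function of $\tau$, and so takes negative
values.\done

\section{Proof of Theorem \protect\ref{TIid}}\label{SIid}

Clearly 3) implies 1). If 2) fails for some $p$ and $z$, label the sides of
the coin $\eta=\pm1$ and apply Lemma \ref{LPert} to the function
$\eta\mapsto\eta z$. This function is annihilated by $P$, and $q$ equals the
left-hand side of (\ref{crit}). Hence 1) fails.

It remains to derive 3) from 2). Fix a regime, put $p_j:=\rho_j/\rho$, and
let $D_0,Q_0,R_0$ correspond to the loads $p$. For $v\in\mathbb R^m$ set
\[
u:=R_0^\top U^\top v,\qquad z:=u-v,\qquad w:=U^\top z.
\]
The equation $(Q_0+U^\top)u=U^\top v$ says that $w=-Q_0u$. Hence
$\ip z{Up}=\ip wp=0$. Moreover $Q_0D_0Q_0=Q_0$, so that
$\sum_jp_jw_j^2=\ip u{Q_0u}=-\ip uw$. Inequality (\ref{crit}) becomes
\[
0\le\ip zw-\ip uw=-\ip vw=v^\top Uv-v^\top UR_0Uv.
\]
Since $D=\rho D_0$ with $\rho<1$, formula (\ref{R}) gives $R\le\rho R_0$.
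Thus
\begin{equation}\label{one}
v^\top M(\eta)Uv\le\rho(\eta)\,v^\top Uv\qquad
\text{for all }v\ge0,\ \eta\in\mathcal S.
\end{equation}

The matrices $R$ and $M$ are bounded because $\sup\rho<1$. By independence
and nonnegativity, $s(1)$ is the spectral radius of $\E M$. Suppose that
$s(1)>0$, and let $v\ge0$, $v\ne0$, satisfy $v^\top U\,\E R=s(1)v^\top$. The
coordinates $v_1+\cdots+v_{j-1}+\theta_jv_j$ of $v^\top U$ are nondecreasing
in $j$ and not all zero, so the last one is positive. The last row of $\E R$
is positive as well. Hence all $v_j>0$, and $v^\top Uv>0$. Averaging
(\ref{one}) we obtain $s(1)\le\E\rho<1$, which is also true if $s(1)=0$.

Finally, for some constant $K$ we have
$\E\Phi\le K\sum_n\|(\E M)^n\one\|<\infty$. Also $s(\gamma)\le s(1)^\gamma$
for $0<\gamma\le1$ and $s(\gamma)\le K^{\gamma-1}s(1)$ for $\gamma\ge1$,
whence $\kappa>1$.\done

\section{Gated and exhaustive polling systems}\label{SPoll}

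We begin with Example \ref{ExG}.

\begin{corollary}\label{CG}
Let all $m\ge2$ stations be gated. If $(m+1)\beta\le\pi$, the discipline is
robust and the conclusions of Theorem \ref{TStab} hold. If $m\beta>\pi$, it
is not robust. In particular, a stationary Markov environment is reversible
if and only if gated service is robust for it for every $m$.
\end{corollary}

\textbf{Proof.} Condition A$_k$ reads $(k+1)\beta\le\pi$, for $\beta=0$ as
well. The inequality $m\beta>\pi$ implies that $m\ge3$ and that the
environment is not frozen. Apply Theorems \ref{TStab} and \ref{TInst}.\done

In Example \ref{ExE} a single exhaustive station is almost always enough to
destroy robustness.

\begin{corollary}\label{CE}
Let the environment not be frozen, and let $\theta_j=0$ for at least one $j$.
Then $\theta$ is robust if and only if $m=2$ or $\theta=(0,1,0)$.
\end{corollary}

\textbf{Proof.} Let $m\ge3$ and $\theta\ne(0,1,0)$. Either $\theta_m=0$, or
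$H_{m-1}$ has a zero diagonal entry in a nonzero row, so that A$_{m-1}$
fails. In both cases Theorem \ref{TInst} applies.

In the remaining cases $U$ has rank one. Hence $x(n)=c_nu$ for $n\ge1$, with
$c_n\ge0$ and a fixed nonzero vector $u\ge0$. By (\ref{rec}) and the identity
$QD\one=(1-\rho)\one$,
\[
(c_n-c_{n+1})\ip{D(\eta_n)\one}u=(1-\rho(\eta_n))\|T(n)\|.
\]
So $c_n$ is nonincreasing and (\ref{summ}) holds. As in Section \ref{SMean},
this gives $\Phi<\infty$ a.s.\done

Between the two examples the transition occurs exactly halfway.

\begin{corollary}\label{CH}
Let $m\ge3$ and $\theta_1=\cdots=\theta_m=\vartheta$. For a reversible
environment that is not frozen, this discipline is robust if and only if
$\vartheta\ge1/2$, and in that case (\ref{bound}) holds.
\end{corollary}

\textbf{Proof.} Here $\beta=0$. If $\vartheta\ge1/2$, Condition A$_m$ holds.
Otherwise $\det H_2=4\vartheta^2-1<0$, so A$_{m-1}$ fails.\done

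In the following examples all stations are gated.

\begin{example}\label{ExPer}
\upshape
Let $N\ge2$ regimes be used periodically, starting from a uniformly chosen
one. Expanding $f$ in the characters of $\mathbb Z_N$ gives
$\mathcal E(f)=\sum_k|\hat f_k|^2(1-e^{2\pi\ii k/N})$, whence
$\beta=\pi/2-\pi/N$. By Corollary \ref{CG}, alternating two stable regimes
never causes instability. Rotating three cannot destabilize five stations,
but can destabilize seven. Rotating seven regimes can destabilize three
stations.
\end{example}

\begin{example}
\upshape
For $m=3$ and $N=7$ take the regimes that Theorem \ref{TInst} provides in
Example \ref{ExPer}. The product of their matrices $M$ over a period has
spectral radius $r>1$. Now select these regimes independently and uniformly.
Then $s(u)^7\ge7^{-7}r^u$, so $\kappa<\infty$, while $\kappa>1$ by Corollary
\ref{CG} and Theorem \ref{TIid}. Thus the exponent of \cite{V1} can be finite
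although every regime is stable.
\end{example}

\begin{example}
\upshape
Bound (\ref{bound}) has no analogue for the second moment. Let $m=10N$, and
split the stations into $N$ consecutive blocks of ten. In regime
$k\in\{1,\ldots,N\}$ each station of block $k$ has load $0.095$. In regime
$0$ stations $1$ and $m$ have load $1/3$. All other loads are so small that
$\rho\le0.96$, and the service times are exponential. The environment is the
simple symmetric random walk on $\mathbb Z_{N+1}$, which is reversible.

Put $g:=1.095^{10}-1>\sqrt2$. If $x_j(n)\ge c$ for $j\le10k$ and $\eta_n=k$,
then by (\ref{rec}) the $T_j(n)$ of block $k$ add up to at least $gc$. Hence
$x_j(n+1)\ge gc$ for $j\le10(k-1)+1$. If $x_1(n)\ge c$ and $\eta_n=0$, then
$T_m(n)\ge c/9$ and $x(n+1)\ge(c/9)\one$. So the sequence of regimes
$N,N-1,\ldots,0$ takes $\one$ to a vector not less than $(g^N/9)\one$. The
walk starts with $l$ repetitions of this sequence with probability at least
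$(N+1)^{-1}2^{-l(N+1)}$. Consequently, for some $K>0$ and all $l$,
\[
\E\Phi^2\ge\E(\E_\eta\Phi)^2
\ge K\Bigl(\frac{g^{2N}}{81\cdot2^{N+1}}\Bigr)^{l}.
\]
For large $N$ we get $\E\Phi^2=\infty$, whereas $\E\Phi\le24$ by
(\ref{bound}).
\end{example}

\textbf{Concluding remarks.} For gated service in an irreversible environment
Corollary \ref{CG} leaves one number of stations undecided, namely
$m=\lfloor\pi/\beta\rfloor$. Theorem \ref{TIid} shows that for iid mixtures
of uniformly stable regimes the small perturbations of Lemma \ref{LPert}
detect every discipline that can be destabilized. We do not know whether the
same is true for each Markov environment. Our proofs rest on the separation
in (\ref{rec}) of a symmetric random matrix $Q$ from a fixed matrix $U$. They
do not cover the random arrival rates, feedback and random disciplines
allowed in \cite{V1}.

\end{document}
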